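\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{Def}{Definition}
\newtheorem{Eg}{Example}
\newtheorem{Prop}{Proposition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\risk}{\operatorname{risk}}

\begin{document}
\title{Supervisory Control of Fuzzy Discrete Event Systems with a Fixed but Unknown Plant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A maxmin fuzzy automaton describes a plant that is known only imprecisely. We suppose that the
actual plant is one deterministic finite automaton, of unknown and unbounded size, whose states are
lumped onto those of a finite fuzzy model. The risk of a supervisor is the largest possibility
degree of such a plant on which it violates a given $\omega$-regular specification. For crisp
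supervisors that observe all events but no states, we prove that the least risk is computable and
is attained by a computable supervisor. Comparing it with a threshold is in NEXPTIME and is
EXPTIME-hard when the specification is a deterministic parity automaton. The least risk can be $0$
while every finite-state supervisor has risk $1$, and it is unchanged when countably many infinite
plants are admitted as well. The proof uses the dual Ramsey theorem to show that control decisions
need depend only on a ranking of finitely many claims about the current state. With one
unobservable event the problem is undecidable. As a by-product, explorability and
$\omega$-explorability are decidable for all parity automata.
\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{upervisory} control of a discrete event system (DES), in the sense of Ramadge and
Wonham \cite{RW87}, starts from an automaton that describes the plant exactly. In medicine and
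other applications no such automaton is available. One has a few coarse states, together with
judgments on how possible the transitions between them are. Lin and Ying \cite{LY02} introduced
fuzzy DES for this situation. Cao and Ying \cite{CY05} and Qiu \cite{Q05} developed their
supervisory control, and partial observation was treated in \cite{CY06}.

In the model of Cao and Ying, the grade of a run is the least grade of its transitions. This rule
lets the uncertainty be resolved afresh at every step. If the uncertainty expresses ignorance,
however, there is a single actual plant, and it resolves the transitions by a fixed mechanism. The
two readings agree on finite strings, but they differ on long-run requirements. A fixed finite
plant cannot forever anticipate a supervisor that keeps changing its behavior. It is therefore
natural to ask what can be guaranteed when the plant is fixed, but neither its structure nor any
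bound on its size is known.

The purpose of this paper is to answer this question for all $\omega$-regular specifications. The
supervisors are crisp, may have infinite memory, and see the events but not the states. There are
infinitely many candidate plants, and observation may never tell them apart. Nevertheless, we show
that a supervisor for all sufficiently possible plants exists if and only if a certain finite table
exists (Theorem~\ref{Tmain}). The table assigns a control pattern to every ranking of a finite set
of claims about the plant. The supervisor keeps a growing queue of candidate plants, reads a ranking
off the queue, and consults the table. A table can be checked by a calculation with maxmin matrices,
so the least possibility of failure is computable (Theorem~\ref{Talg}). Observation of the events is
essential: hiding one of them makes the problem undecidable (Theorem~\ref{Tund}).

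Earlier work falls into three groups. Robust and adaptive supervision \cite{L93,YG95} deals with
finitely many candidate plants, and synthesis against bounded environments \cite{KLVY11} assumes a
known bound on their size. Control of infinite behavior \cite{TW94} and games with imperfect
information \cite{R84,BD08} guard against every run, which corresponds to the maxmin reading. The
closest work is on population control \cite{BDGGG19} and explorable automata \cite{HK23,HIK24}. An
automaton is explorable, or $\omega$-explorable, if finitely many, or countably many, on-line
resolutions of its nondeterminism suffice to accept its language. Hazard, Idir, and Kuperberg
\cite{HIK24} decide the first property up to parity index $[0,2]$ and the second for safety and
co-B\"uchi acceptance. They leave the general cases open, and we know of no later solution.
Theorem~\ref{Texp} decides both.

Our token game extends the elimination game of \cite{HK23}. Our queue is a latest appearance record
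\cite{GH82}, combined with the enumeration of candidates familiar from universal adaptive control
\cite{M85}. Ramsey theorems have been used elsewhere to reduce a search to finitely many canonical
functions \cite{BPT13}. The main new step is to apply the dual Ramsey theorem to strategies, which
yields one strategy for every number of tokens.

Section II collects the background, and Section III defines the problem. Section IV characterizes
the existence of supervisors, and Section V gives the algorithm. Sections VI and VII treat partial
observation and explorable automata, respectively. Section VIII lists what remains open.

\section{Preliminaries}
\subsection{Fuzzy Automata and Specifications}
A \emph{fuzzy automaton} \cite{CY05} is a tuple $G=(Q,E,\delta,q_0)$ with
$\delta:Q\times E\times Q\to[0,1]$. Here both the state set $Q$ and the event set $E$ are finite,
and grades are rational. The grade of a finite run $q_0a_0q_1\cdots q_t$ is the least of the numbers
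$\delta(q_i,a_i,q_{i+1})$, or $1$ if $t=0$. The fuzzy language $\LL(G)$ gives to $s\in E^*$ the
largest grade of a run on $s$.

Let $E_{uc}\subseteq E$ be the set of uncontrollable events. A \emph{control pattern} is a set
$\gamma$ with $E_{uc}\subseteq\gamma\subseteq E$, and a \emph{supervisor} is a map $S$ from $E^*$ to
control patterns. It \emph{allows} a finite or infinite string $a_0a_1\cdots$ if
$a_t\in S(a_0\cdots a_{t-1})$ for every $t$. It is \emph{finite-state} if a finite automaton
reading $s$ computes $S(s)$.

A \emph{specification} assigns to each $q\in Q$ a set $\Gamma(q)$ of admissible patterns and a
priority $\Omega(q)\in\{0,\ldots,d\}$. We take $d$ odd. The sets $\Gamma(q)$, given by lists or
Boolean formulas, express safety requirements. For example, $\Gamma(q)=\emptyset$ forbids $q$, and
one may admit only patterns that enable some event possible at $q$. An infinite run is \emph{bad} if
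the largest priority that it visits infinitely often is odd.

Every $\omega$-regular property of runs is recognized by a deterministic parity automaton, which
can be computed from a monadic second-order description \cite{T97}. Taking the product of $G$ with
that automaton puts the property into the above form.

\subsection{Games and Rigid Surjections}
In a \emph{parity game}, two players move along the edges of a finite graph, and each vertex belongs
to one of them. A player who cannot move loses. Edges carry integers, and the parity of the least
integer seen infinitely often decides an infinite play.

\begin{Prop}[\cite{EJ91}]\label{Ppos}
From the initial vertex of a parity game, one of the players has a winning strategy that is
\emph{positional}, that is, depends only on the current vertex.
\end{Prop}

Write $[k]=\{1,\ldots,k\}$. A surjection $f:[N]\to[k]$ is \emph{rigid} if
$\min f^{-1}(1)<\cdots<\min f^{-1}(k)$. Rigid surjections are closed under composition. They
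correspond to the partitions of $[N]$ into $k$ blocks. The following is the dual Ramsey theorem of
Graham and Rothschild.

\begin{Prop}[\cite{GR71}]\label{PGR}
For all positive integers $m\le k$ and $c$, there is $N\ge k$ with the following property. If the
rigid surjections $[N]\to[m]$ are colored with $c$ colors, then there is a rigid surjection
$f:[N]\to[k]$ such that all maps $g\circ f$, where $g:[k]\to[m]$ is a rigid surjection, have the
same color.
\end{Prop}

\section{Realizations of a Fuzzy Automaton}
This section defines the plants that a fuzzy automaton describes and compares the resulting control
problem with the maxmin one.

\begin{Def}
A \emph{realization} of $G$ is a tuple $D=(Y,\eta,y_0,h)$, where $(Y,E,\eta,y_0)$ is a deterministic
automaton with partial transition function $\eta$, and $h:Y\to Q$ satisfies $h(y_0)=q_0$. Its
\emph{possibility} is
$$\pi(D)=\min\{\delta(h(y),a,h(y')):\eta(y,a)=y'\},$$
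with $\min\emptyset=1$. It is \emph{finite} if $Y$ is finite, and it is an
\emph{$\alpha$-realization} if $\pi(D)>\alpha$.
\end{Def}

Thus $h$ gives each actual state its coarse description. Through $h$, every string that $D$
generates determines a run of $G$.

\begin{Def}
A supervisor $S$ \emph{fails on} $D$ if one of the following holds:

1) $S$ allows a finite string $s$ generated by $D$, and $S(s)\notin\Gamma(h(\eta(y_0,s)))$;

2) $S$ allows an infinite string generated by $D$ whose run is bad.

Otherwise $S$ is \emph{correct for} $D$. The \emph{risk} of $S$ is
$$\risk(S)=\max\{\pi(D):D\text{ is finite and }S\text{ fails on }D\},$$
with $\max\emptyset=0$. The \emph{maxmin risk} is defined in the same way, with all realizations in
place of the finite ones.
\end{Def}

Every run of $G$ can be regarded as a realization that consists of a single path. Hence the maxmin
risk is the largest grade of a violating run of the closed loop. Neither risk depends on whether a
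deterministic specification automaton is kept separate or multiplied into $G$, since it can also be
multiplied into $D$.

\begin{Rem}\label{Rfull}
By adding at most $|Q|$ states, an $\alpha$-realization can be extended so that $\eta(y,a)$ is
defined whenever $\delta(h(y),a,q)>\alpha$ for some $q$. Failures persist in the extension. Our
results are therefore the same if only such complete $\alpha$-realizations are considered.
\end{Rem}

\begin{Prop}\label{Pbasic}\

1) $\LL(G)(s)$ is the largest possibility of a finite realization that generates $s$.

2) The risk of a finite-state supervisor equals its maxmin risk.
\end{Prop}
\begin{IEEEproof}
Every run of $D$ has grade at least $\pi(D)$, and every finite run is a finite realization. This
proves 1), and it proves 2) for failures of the first kind.

Consider a bad run allowed by a finite-state $S$, and let $c$ be its largest recurring priority.
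After the last priority above $c$, choose two times at which both $G$ and $S$ are in the same
states, with a visit to priority $c$ in between. Closing the run into a loop at these times gives a
finite realization on which $S$ fails. It uses only transitions of the run.
\end{IEEEproof}

Infinite memory can lower the risk. The next two examples require opposite kinds of behavior. In
both, the admissible patterns are $\{a\}$ and $\{b\}$, so a supervisor amounts to an infinite string.

\begin{Eg}\label{Edrug}
A patient takes drug $a$ or drug $b$ each day. The first dose leads from $q_0$ to state $A$ or $B$,
each with grade $1$. In $A$, drug $a$ leads to the cured state $C$ with grade $1$. Drug $b$ leads
from $A$ to $A$ or $B$ with grade $1$, and to an incurable state $I$ with grade $0.3$. State $B$ is
symmetric, and $C$ and $I$ are absorbing. The requirement is to reach $C$.

Against any string, some run of grade $1$ is always in the state that the next drug does not cure.
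So the maxmin risk is always $1$. Now take a string that contains every finite string infinitely
often, and a complete finite $0.3$-realization $D$. From any state of $D$, some string leads to a
state over $C$. Treating the states one after another, we get one string that does so from all of
them. Hence the patient is cured. The least risk is $0.3$, because no supervisor can exclude $I$.
\end{Eg}

\begin{Eg}\label{Esparse}
Let $Q=\{W,R,L\}$ and $q_0=W$, and let all the following transitions have grade $1$. Event $a$ leads
from $W$ to $W$ or $R$, and from $R$ and $L$ to $L$. Event $b$ leads from every state to $W$ or $R$.
We require that $b$ occur infinitely often, but only finitely often in state $R$.

The maxmin risk is again $1$, since a run can enter $R$ just before each $b$ after the first. The
string of Example~\ref{Edrug} fails on a plant in which $b$ always leads to $R$. In contrast,
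$aba^2ba^3b\cdots$ has risk $0$. Indeed, if a block $a^j$ ends over $R$ in a realization $D$, then the
preceding $j$ states lie over $W$. They are distinct, for otherwise $D$ would cycle among them. Thus
$j\le|Y|$.
\end{Eg}

\section{Existence of Supervisors}
Fix $0\le\alpha<1$. In this section we determine when a supervisor of risk at most $\alpha$ exists.
We introduce a sequence of finite games, show that one finite rule wins all of them whenever each
can be won, and turn that rule into a supervisor.

For $X\subseteq Q$ and $a\in E$, put
$$Xa=\{q:\delta(p,a,q)>\alpha\text{ for some }p\in X\}$$
and $\Gamma(X)=\bigcap_{q\in X}\Gamma(q)$. Let $X(s)=\{q_0\}s$ be the state estimate after $s$.

A \emph{claim} is a pair $(q,c)$ with $c$ odd and $\Omega(q)\le c\le d$. Informally, it asserts that
the plant is over $q$ and that $c$ will be the largest recurring priority. It is \emph{marked} if
$\Omega(q)=c$. Let $Z$ be the set of claims, let $n=|Z|$, and let $Z(X)$ be the set of claims with
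$q\in X$. Note that $Z(X)$ determines $X$. For two claims, write $(p,c)\xrightarrow{a}(q,c')$ if
$c=c'$ and $\delta(p,a,q)>\alpha$.

\begin{Def}
Let $k\ge n$. A \emph{position} of the game $\PP_k$ is a map $u:[k]\to Z$ whose image is $Z(X)$ for
some nonempty $X$. We call $u(i)$ the claim of \emph{token} $i$. The \emph{opponent} first chooses a
position with $X=\{q_0\}$. A round from a position $u$ with estimate $X$ has three steps.

1) The \emph{controller} chooses $\gamma\in\Gamma(X)$.

2) The opponent chooses $a\in\gamma$ with $Xa\ne\emptyset$.

3) The opponent chooses any position $u'$ with image $Z(Xa)$.

Token $i$ \emph{jumps} in this round unless $u(i)\xrightarrow{a}u'(i)$. A player who cannot move
loses. The opponent wins an infinite play if, for some $i$, the tokens $1,\ldots,i$ jump only
finitely often and token $i$ is on a marked claim infinitely often.
\end{Def}

This is a parity game. In a round, let $j$ be the first token that jumps and $i$ the first token
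with $u'(i)$ marked, each being $k+1$ if there is none. Label the round $2i+1$ if $i<j$, and $2j$
otherwise. The opponent wins exactly when the least recurring label is odd. We take the vertices at
the three steps to be $u$, $(u,\gamma)$, and $(u,a)$. Thus a positional choice in step 3) does not
depend on $\gamma$.

\begin{Lem}\label{Lnec}
If the opponent wins some $\PP_k$, then every supervisor fails on a finite $\alpha$-realization.
\end{Lem}
\begin{IEEEproof}
Fix a positional winning strategy of the opponent, and let $\varphi(u,a)$ be its choice in step 3).
Given a supervisor $S$, let the controller play $S(s)$ after the events $s$.

Suppose that at some point $S(s)\notin\Gamma(X(s))$. Then $S(s)\notin\Gamma(q)$ for some
$q\in X(s)$. A run on $s$ to $q$ of grade above $\alpha$ is a finite $\alpha$-realization on which
$S$ fails.

Otherwise the play $u_0a_0u_1a_1\cdots$ is infinite. Some token $i$ does not jump from some time
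$t_0\ge1$ on, and it is marked infinitely often. For each position $u$, let $h(u)$ be the state in
the claim $u(i)$. Define $\eta(u,a)=\varphi(u,a)$ whenever this move exists and token $i$ does not
jump in it. Since $h(u_{t_0})\in X(a_0\cdots a_{t_0-1})$, some run of grade above $\alpha$ on this
prefix ends in $h(u_{t_0})$. Attach that run as an initial path that ends in the state $u_{t_0}$.

The result is a finite $\alpha$-realization that generates $a_0a_1\cdots$. From time $t_0$ on, the
claims of token $i$ have a fixed second component $c$. The priorities of the run are then at most
$c$, and they equal $c$ infinitely often. So the run is bad.
\end{IEEEproof}

A \emph{ranking} is a list, without repetitions, of all the elements of some nonempty $Z(X)$. The
ranking $\rk(u)$ of a position is obtained from $u(1),\ldots,u(k)$ by keeping the first occurrence of
each claim. Regard a ranking of length $m$ as an injection $[m]\to Z$. Then $u=\rk(u)\circ g$ for a
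rigid surjection $g:[k]\to[m]$. Every ranking equals $\rk(u)$ for a position $u$ of $\PP_k$, which is
obtained by repeating its last entry. We call this \emph{padding}.

\begin{Def}
A \emph{rule} is a map $\sigma$ from rankings to control patterns. It \emph{wins} $\PP_k$ if the
strategy $u\mapsto\sigma(\rk(u))$ is winning for the controller. It is \emph{universal} if it wins
$\PP_k$ for every $k\ge n$.
\end{Def}

There are only finitely many rules, and their number does not depend on $k$.

\begin{Lem}\label{Lembed}
Let $N\ge k\ge n$, and let $f:[N]\to[k]$ be a rigid surjection. Replacing each position $u$ by
$u\circ f$ turns a play of $\PP_k$ won by the opponent into a play of $\PP_N$ won by the opponent,
with the same patterns, events, and rankings.
\end{Lem}
\begin{IEEEproof}
Rigidity gives $\rk(u\circ f)=\rk(u)$. In particular the estimates agree, which settles finite
plays. Suppose that token $i$ wins an infinite play, and put $i'=\min f^{-1}(i)$. By rigidity, each
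of the tokens $1,\ldots,i'$ of the new play copies one of the tokens $1,\ldots,i$. So they jump only
finitely often, and token $i'$ is marked infinitely often.
\end{IEEEproof}

The next lemma is the central step.

\begin{Lem}\label{Lramsey}
If the controller wins $\PP_k$ for every $k\ge n$, then there is a universal rule.
\end{Lem}
\begin{IEEEproof}
Fix $k\ge n$. We first find a rule that wins $\PP_k$. For $1\le m\le n$, let $C_m$ be the finite set
of maps from the rankings of length $m$ to control patterns. Put $k_0=k$, and let $k_m$ be given by
Proposition~\ref{PGR} for $m$, $k_{m-1}$, and $|C_m|$ colors. Let $N=k_n$. By
Proposition~\ref{Ppos}, the controller has a positional winning strategy $\psi$ in $\PP_N$. Extend it
arbitrarily to all positions.

Color each rigid surjection $g:[N]\to[m]$ by the map $\chi(g)\in C_m$ defined by
$$\chi(g)(r)=\psi(r\circ g).$$
For $m=n,n-1,\ldots,1$ in turn, apply Proposition~\ref{PGR} to the coloring
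$$g\mapsto\chi(g\circ f_{m+1}\circ\cdots\circ f_n)$$
of the rigid surjections $[k_m]\to[m]$, and call the resulting rigid surjection
$f_m:[k_m]\to[k_{m-1}]$. Put $f=f_1\circ\cdots\circ f_n$.

If $g:[k]\to[m]$ is a rigid surjection, then so is $g\circ f_1\circ\cdots\circ f_{m-1}$. By the
choice of $f_m$, the color $\chi(g\circ f)$ therefore depends only on $m$. For a ranking $r$ of
length $m$, let $\sigma(r)$ be the value of this color at $r$. Every position $u=\rk(u)\circ g$ of
$\PP_k$ then satisfies
$$\psi(u\circ f)=\chi(g\circ f)(\rk(u))=\sigma(\rk(u)).$$
By Lemma~\ref{Lembed}, a play of $\PP_k$ that defeats $\sigma$ would give a play of $\PP_N$ that
defeats $\psi$. Hence $\sigma$ wins $\PP_k$.

As there are finitely many rules, one of them wins $\PP_k$ for infinitely many $k$. By
Lemma~\ref{Lembed} again, a rule that wins a game also wins those with fewer tokens. So this rule is
universal.
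\end{IEEEproof}

We now construct a supervisor from a rule $\sigma$ and a countable family $\mathcal D$ of
$\alpha$-realizations. A \emph{hypothesis} is a pair $(D,c)$ with $D\in\mathcal D$ and $c\le d$ odd.
Number the hypotheses by distinct nonnegative integers. After a string $s$, the hypothesis $(D,c)$
\emph{makes the claim} $(h(\eta(y_0,s)),c)$, provided that this pair is defined and is a claim.
Otherwise it is \emph{silent}. Every claim made after $s$ belongs to $Z(X(s))$.

The supervisor $S_{\sigma,\mathcal D}$ keeps a finite queue of hypotheses, which is initially empty.
After each string $s$ with $X(s)\neq\emptyset$, including the empty string, it acts as follows.

1) Append the hypothesis numbered $|s|$, if there is one.

2) Move all silent hypotheses to the back, keeping the order within the silent ones and within the
others.

3) List the claims made, in queue order, followed by $Z(X(s))$ in a fixed order. Keep first
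occurrences to obtain a ranking $r(s)$, and apply the pattern $\sigma(r(s))$.

Its value on other strings is irrelevant.

\begin{Lem}\label{Lqueue}
If $\sigma$ is universal, then $S_{\sigma,\mathcal D}$ is correct for every $D\in\mathcal D$.
\end{Lem}
\begin{IEEEproof}
Consider a string that is allowed by the supervisor and generated by $D$. Let $r_t$ be the ranking
after $t$ events. Padded to length $n$, these rankings form a play of $\PP_n$ that follows $\sigma$.
So all the patterns applied are admissible, and there is no failure of the first kind.

Suppose that the string is infinite and that its run in $D$ is bad, with largest recurring priority
$c$. From some time on, $H=(D,c)$ is in the queue and is never silent. After that time nothing is
inserted ahead of $H$, and any hypothesis ahead of it that falls silent moves behind it. Hence there
are $i$ and $t_0$ such that, from time $t_0$ on, the first $i$ entries of the queue are fixed, none of
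them is silent, and the last of them is $H$.

Define positions $u_t$ of $\PP_{i+n}$ as follows. For $t<t_0$, pad $r_t$. For $t\ge t_0$, list the
claims of these $i$ hypotheses, followed by $r_t$ padded to length $n$. The first occurrences among
the $i$ claims form an initial segment of $r_t$, so $\rk(u_t)=r_t$. Thus the play follows $\sigma$.
The first $i$ tokens do not jump after $t_0$, because each follows the transitions of an
$\alpha$-realization. Token $i$ is marked infinitely often. This contradicts the universality of
$\sigma$.
\end{IEEEproof}

\begin{Thm}\label{Tmain}
Let $G$ be a finite fuzzy automaton with a specification, let all events be observable, and let
$0\le\alpha<1$. The following statements are equivalent:

1) some supervisor has risk at most $\alpha$;

2) for every countable family of $\alpha$-realizations, finite or infinite, some supervisor is
correct for all its members;

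3) the controller wins $\PP_k$ for every $k\ge n$;

4) there is a universal rule.
\end{Thm}
\begin{IEEEproof}
Lemma~\ref{Lnec} and Proposition~\ref{Ppos} give 1)$\Rightarrow$3). Lemma~\ref{Lramsey} gives
3)$\Rightarrow$4), and Lemma~\ref{Lqueue} gives 4)$\Rightarrow$2). Finally, there are countably many
finite realizations up to isomorphism, so 2) implies 1).
\end{IEEEproof}

\begin{Rem}
By 2), the least risk is the same for every countable class of realizations that contains the finite
ones, such as the class of all computable realizations. The supervisor depends on the class, but the
rule does not.
\end{Rem}

\begin{Eg}
In Example~\ref{Edrug}, give $C$ priority $0$ and the other states priority $1$, and take $d=1$ and
$\alpha=0.3$. Claims can be identified with states. Consider the rule that gives the drug for
whichever of $A$ and $B$ is ranked first. If the tokens $1,\ldots,i$ have stopped jumping, then the
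first of them outside $C$ enters $C$ in the next round and stays there. Eventually none of them is
marked, so the rule is universal.
\end{Eg}

\section{Computation of the Least Risk}
Universality refers to infinitely many games. We now show how to test it directly, so that the large
numbers from Proposition~\ref{PGR} play no part in the algorithm.

Given a rule $\sigma$, draw an edge labelled $a$ from each ranking $r$ of $Z(X)$ to each ranking of
$Z(Xa)$, whenever $a\in\sigma(r)$ and $Xa\ne\emptyset$. Let $\mathcal R_\sigma$ be the part of this
graph that is reachable from the rankings of $Z(\{q_0\})$. Call $\sigma$ \emph{safe} if
$\sigma(r)\in\Gamma(X)$ for every vertex $r$ of $\mathcal R_\sigma$, where $r$ ranks $Z(X)$. A
universal rule is safe, and a safe rule loses no finite play.

Let $w=r_0a_0r_1\cdots a_{T-1}r_T$, with $T\ge1$ and $r_T=r_0$, be a closed walk in
$\mathcal R_\sigma$. The graph $H(w)$ has the vertices $(t,z)$, where $t$ is taken modulo $T$ and $z$
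occurs in $r_t$. It has an edge from $(t,z)$ to $(t+1,z')$ if $z\xrightarrow{a_t}z'$.

\begin{Def}
A \emph{grading} of $w$ assigns a degree $\mu_t(z)\in[0,1]$ to each vertex of $H(w)$, subject to the
following conditions.

G1) If $z$ precedes $z'$ in $r_t$ and $\mu_t(z')>0$, then $\mu_t(z)>\mu_t(z')$.

G2) Each vertex of degree $\lambda>0$ lies on a nonempty closed walk of $H(w)$ whose vertices all
have degree at least $\lambda$.

G3) Some vertex with a marked claim has positive degree.
\end{Def}

\begin{Lem}\label{Lgrade}
A safe rule $\sigma$ is universal if and only if no closed walk in $\mathcal R_\sigma$ has a grading.
\end{Lem}
\begin{IEEEproof}
Suppose that token $i$ wins an infinite play of some $\PP_k$ against $\sigma$. The play contains a
segment $u_0,\ldots,u_T$ with $u_T=u_0$, in which the tokens $1,\ldots,i$ do not jump and token $i$
is marked at least once. Its rankings form a closed walk $w$. Put $\mu_t(z)=1/j$ if the first token
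$j$ with $u_t(j)=z$ satisfies $j\le i$, and put $\mu_t(z)=0$ otherwise. Conditions G1) and G3) are
immediate. For $j\le i$, token $j$ traces a closed walk in $H(w)$ with all degrees at least $1/j$.
This gives G2).

Conversely, let $w$ have a grading. Follow a path from an initial ranking to $r_0$, and then repeat
$w$ forever. A closed walk of length $\ell T$ in $H(w)$ yields $\ell$ periodic token trajectories
without jumps, which are shifts of one another by multiples of $T$. Whenever the play is at place
$t$ of $w$, these tokens together occupy exactly the vertices $(t,z)$ of that closed walk.

Go through the positive degrees $\lambda$ in decreasing order. For each vertex of degree $\lambda$,
append to a list of tokens the trajectories of a closed walk given by G2). After $\lambda$ has been
treated, the tokens occupy exactly the vertices of degree at least $\lambda$. By G1), these form an
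initial segment of each $r_t$, and the segment has grown by at most one claim. Hence the first
occurrences in the final list form an initial segment of $r_t$, in the correct order.

Append $n$ more tokens that spell out $r_t$, padded, and use padded rankings on the initial path. We
obtain a play of some $\PP_k$ that follows $\sigma$. By G3), the opponent wins it.
\end{IEEEproof}

\begin{Lem}\label{Ltest}
Whether some closed walk in $\mathcal R_\sigma$ has a grading can be decided in time
$|E|^{O(1)}2^{O(n^2\log(n+1))}$.
\end{Lem}
\begin{IEEEproof}
Extend $\mu_t$ by $0$ to all of $Z$. Define a matrix $M_t$ by
$$M_t(z,z')=\begin{cases}\mu_t(z)\wedge\mu_{t+1}(z'),&\text{if }z\xrightarrow{a_t}z',\\
0,&\text{otherwise.}\end{cases}$$
In this proof, all matrix products are maxmin products. Let $I$ be the identity matrix, and put
\begin{equation}\label{Erec}
F_0=B_T=I,\quad F_{t+1}=F_tM_t,\quad B_t=M_tB_{t+1}.
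\end{equation}
Let $C=F_T$ and $C^*=I\vee C\vee\cdots\vee C^n$. A nonempty closed walk from $(t,z)$ goes on to place
$T$, makes some number of full turns, and then goes from place $0$ to place $t$. So G2) is equivalent
to
\begin{equation}\label{Ecyc}
(B_tC^*F_t)(z,z)\ge\mu_t(z)\quad(0\le t<T,\ z\in Z).
\end{equation}

Consider the records $(r_t,\mu_t,F_t,B_t,r_0,\mu_0,C)$, each with one further bit that tells whether
G3) has been witnessed at a place before $t$. A graded closed walk is the same as a finite sequence
of records with the following properties. Consecutive records follow an edge of $\mathcal R_\sigma$,
satisfy the recursions in (\ref{Erec}), keep $r_0,\mu_0,C$ unchanged, and update the bit. Each record
before the last satisfies G1) and (\ref{Ecyc}). Both end records have $(r_t,\mu_t)=(r_0,\mu_0)$. The
first has $F_t=I$ and bit $0$, and the last has $F_t=C$, $B_t=I$, and bit $1$.

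A record contains $O(n^2)$ numbers, and all these conditions are invariant under increasing
bijections of $[0,1]$. Define the \emph{type} of a record by keeping its discrete data and the order
relations among its numbers, $0$, and $1$. There are $2^{O(n^2\log(n+1))}$ types. Join two types if
some pair of records of these types can be consecutive. This is tested by enumerating the events and
the orderings of the numbers in the pair.

Any two records of the same type are related by an increasing bijection of $[0,1]$. Hence every path
of types lifts, one step at a time, to a sequence of records. The problem is thus reachability in the
graph of types.
\end{IEEEproof}

{\it Algorithm for the least risk:}

Step 1): List in increasing order the numbers $\alpha<1$ that are $0$ or a value of $\delta$.

Step 2): For each $\alpha$ in turn, go through all rules. Test safety, and then test universality by
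Lemmas~\ref{Lgrade} and~\ref{Ltest}.

Step 3): At the first universal rule $\sigma$, return $\alpha$ and $S_{\sigma,\mathcal D}$, where
$\mathcal D$ is the family of all finite $\alpha$-realizations. If none is found, return $1$ and any
constant supervisor.

\begin{Thm}\label{Talg}
For a finite fuzzy automaton with a specification, and with all events observable, the algorithm
returns the least risk and a program for a supervisor that attains it. Deciding whether the least
risk is at most a given $\alpha$ is in NEXPTIME and is EXPTIME-hard.
\end{Thm}
\begin{IEEEproof}
Every risk is $0$, $1$, or a value of $\delta$. Correctness therefore follows from
Theorem~\ref{Tmain} and Lemmas~\ref{Lqueue}--\ref{Ltest}. The finite $\alpha$-realizations can be
enumerated and simulated, so the supervisor is computable.

After renumbering the priorities, $n$ is polynomial in $|Q|$. A rule is a table of
$2^{O(n\log(n+1))}$ patterns. It can be guessed and then tested in exponential time.

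For hardness, consider safety games with imperfect information. A player chooses actions, an adversary
chooses successor states, and the player sees only an observation attached to each state. It is
EXPTIME-hard to decide whether the player can surely avoid a given set of states \cite{R84,BD08}. Take
as events the pairs of an action and the observation of the new state, and give all transitions grade
$1$. For each action, admit the pattern of all events with that action, except that
$\Gamma(q)=\emptyset$ at the states to be avoided. Let all priorities be $0$. Every finite run is a
finite realization, so the player wins if and only if the least risk is $0$.
\end{IEEEproof}

\section{Partial Observation}
Suppose now that one event $\tau$ is unobservable, so that $S(s)$ may depend only on the string
obtained by erasing $\tau$ from $s$. A single realization can then be in many states after one
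observation. The number of these states can be used to compute.

We use the following result \cite{P71,GO10}. Given a probabilistic automaton with rational transition
probabilities and a rational $\lambda>0$, it is undecidable whether some word is accepted with
probability at least $\lambda$.

\begin{Thm}\label{Tund}
With one unobservable and uncontrollable event, it is undecidable whether some supervisor has risk
$0$. This holds even if all grades and all priorities belong to $\{0,1\}$.
\end{Thm}
\begin{IEEEproof}
Let the probabilistic automaton have state set $P$, initial state $p_0$, and matrices $M_a$ for
$a\in\Sigma$. Add a letter $\#$, with $M_\#(p,p_0)=1/\lambda$ for accepting $p$ and all other entries
$0$. Let $m$ be a common denominator of all the entries. For $p\in P$ and $a\in\Sigma\cup\{\#\}$, fix
a list $\Lambda(p,a)$ in which each $p'$ occurs $mM_a(p,p')$ times.

The uncontrollable events of $G$ are the letters, $\tau$, and a further event $o$. The controllable
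events are the maps $v:P\to[m]$. A pattern is admissible if it contains exactly one such map. The
states are $q_0$, a sink $\bot$ with a loop for every event, the elements of $P$, the triples
$(p,a,j)$ with $1\le j\le|\Lambda(p,a)|$, and the pairs $\langle p,\beta\rangle$ with $\beta\in[m]$.
The other transitions of grade $1$ are as follows.

1) At $q_0$, event $\tau$ loops and event $o$ leads to $p_0$.

2) A letter $a$ leads from $p$ to $(p,a,1)$, or to $\bot$ if $\Lambda(p,a)$ is empty.

3) Event $\tau$ leads from $(p,a,j)$ to $(p,a,j+1)$, if that state exists.

4) Event $o$ leads from $(p,a,j)$ to every $\langle p',\beta\rangle$ in which $p'$ is the $j$th entry
of $\Lambda(p,a)$.

5) Event $v$ leads from $\langle p',\beta\rangle$ to $p'$ if $v(p')=\beta$, and to $\bot$ otherwise.

All remaining grades are $0$. The states $(p,\#,j)$ have priority $1$, and the others have priority
$0$. After the initial $o$, a run that avoids $\bot$ is observed as a sequence of rounds $aov$.

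Suppose first that every word has acceptance probability less than $\lambda$. Fix a finite
$0$-realization $D$. Between rounds, let $N(p)$ be the number of its states over $p$ that are
compatible with the observation, and regard $N$ as a row vector. After $a$ and $o$ are observed, at
most $m(NM_a)(p')$ compatible states lie over the pairs $\langle p',\cdot\rangle$. Let the supervisor
choose for $v(p')$ the value $\beta$ that is least frequent among them. The next vector is then at
most $NM_a$ in every coordinate.

After a round with $\#$, the vector is concentrated on $p_0$. If the letters of the next rounds form
$w\#$ with $w\in\Sigma^*$, then $N(p_0)$ is multiplied by at most the acceptance probability of $w$
divided by $\lambda$. This factor is less than $1$. Since $N(p_0)$ is an integer, it becomes $0$ after
finitely many rounds with $\#$, and $N$ then stays $0$ whatever the supervisor does.

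Let the supervisor treat all finite $0$-realizations in turn, passing to the next one when $N=0$. If
$\#$ occurs finitely often, the run is not bad. If it occurs infinitely often, every realization is
eventually treated, so its run enters $\bot$ and is not bad either. Thus the risk is $0$.

Suppose next that a word $w$ has acceptance probability at least $\lambda$. Write
$w\#=a_1\cdots a_\ell$. Let $N_0$ have the entry $m^\ell$ at $p_0$ and $0$ elsewhere, and put
$N_i=N_{i-1}M_{a_i}$. These are integer vectors, and $N_\ell(p_0)\ge N_0(p_0)$.

We build a finite realization with layers $0,\ldots,\ell-1$, where layer $i$ has $N_i(p)$ states over
$p$. An initial chain of $\tau$-transitions, each of whose states has an $o$-transition, leads to all
the states of layer $0$. From layer $i-1$, the strings $a_i\tau^jo$ lead to distinct new states,
exactly $mN_i(p')$ of which lie over the pairs $\langle p',\cdot\rangle$. Give each value $\beta$ to
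$N_i(p')$ of them. Under $v$, map those with value $v(p')$ onto the states over $p'$ in layer $i$.
For $i=\ell$, map them onto layer $0$ instead, which is possible because $N_\ell(p_0)\ge N_0(p_0)$.

Take any supervisor that uses only admissible patterns on this realization, and let the letters spell
$(w\#)^\omega$. Whatever maps $v$ it chooses, every state of the current layer is compatible with the
observation. By K\"onig's lemma there is an infinite allowed run. The realization has no
$\tau$-cycle, so this run completes infinitely many rounds with $\#$ and is bad. Hence every
supervisor has risk $1$.
\end{IEEEproof}

\section{Explorable Automata}
We finally apply Theorems~\ref{Tmain} and~\ref{Talg} to the two problems of \cite{HK23,HIK24}.

Let $A$ be a nondeterministic parity automaton with $m$ states. We may assume that it has one initial
state and is complete. A \emph{resolver} builds a run of $A$ by choosing each transition as a function
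of the letters read so far, including the current one. A family of resolvers \emph{covers} $A$ if, on
every word of $L(A)$, one of them builds an accepting run. The automaton is \emph{explorable} if a
finite family covers it, and \emph{$\omega$-explorable} if a countable family does.

For explorability we use the notions of accumulator and capacity, and the even splitting argument, of
Bertrand \emph{et al.} \cite{BDGGG19}. Let $U_0,U_1,\ldots$ be sets of states, and let $T_t$ be a
relation with domain $U_t$ and range $U_{t+1}$. An \emph{accumulator} is a finite or infinite sequence
of sets $V_t\subseteq U_t$, starting at $t=0$, such that $T_t(V_t)\subseteq V_{t+1}$. It has an
\emph{entry} at $t$ if $T_t$ contains a pair from $U_t\setminus V_t$ to $V_{t+1}$. The sequence
$(T_t)$ has \emph{finite capacity} if no accumulator has infinitely many entries. This property is
monadic second-order definable.

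\begin{Thm}\label{Texp}
Explorability and $\omega$-explorability are decidable for parity automata of arbitrary index.
Moreover, an automaton is $\omega$-explorable if and only if its finite-state resolvers cover it.
\end{Thm}
\begin{IEEEproof}
Throughout, $\alpha=0$. Regard $A$ as a fuzzy automaton with grades $0$ and $1$, and admit the
singleton patterns. Require of a run that its word belong to $L(A)$ and that the run itself be
rejecting. This is an $\omega$-regular property. A supervisor amounts to an infinite word, and a
complete realization amounts to a resolver. By Remark~\ref{Rfull}, statement 2) of
Theorem~\ref{Tmain} says that no countable family covers $A$. Statement 1) says that the finite-state
resolvers do not cover $A$. With Theorem~\ref{Talg}, this proves both assertions on
$\omega$-explorability.

For explorability, define $G$ as follows. Its states are the pairs $(U,q)$, where $U$ is a set of
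states of $A$ and $q\in U$. Initially $U$ contains only the initial state. Its events are the pairs
$(a,T)$, where $T$ is a set of $a$-transitions of $A$, regarded as a relation. If $T$ has domain $U$
and range $U'$, and $(q,q')\in T$, then $(a,T)$ leads from $(U,q)$ to $(U',q')$ with grade $1$. For each
letter $a$, admit the pattern of all events $(a,T)$. Declare a run bad if its relations have finite
capacity and, in addition, its word is outside $L(A)$ or its run in $A$ is accepting. It suffices to
show that $A$ is explorable if and only if the statements of Theorem~\ref{Tmain} are false.

Suppose that a finite nonempty family covers $A$. Answer each letter with the set $T$ of transitions
that its resolvers take. The number of resolvers inside an accumulator never decreases, and it
increases at each entry. So the capacity is finite. Along these answers, each resolver defines a
realization of $G$, and every supervisor fails on one of them. Hence statement 2) is false.

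Conversely, let the opponent have a positional winning strategy in some $\PP_k$. Every infinite word
determines an infinite play against it. As in Lemma~\ref{Lnec}, the winning token eventually follows a
bad run. So the relations $T_t$ of the play have finite capacity, and if the word belongs to $L(A)$,
this token eventually follows an accepting run of $A$.

Let $K$ be $2^m$ times the number of positions of $\PP_k$. No accumulator along such a play has more
than $K$ entries. Otherwise two of its entries occur with the same position and the same set $V_t$,
and repeating the letters between them forever gives a play of infinite capacity.

Start $km(2m)^K$ runs of $A$. At each step, split the runs at each state as evenly as possible among
its transitions in $T_t$. We show by induction on $t$ that each $q\in U_t$ carries at least $km$ runs.
For $s\le t$, let $R_s\subseteq U_s$ consist of the states from which $T_s,\ldots,T_{t-1}$ can lead to
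$q$. All runs start in $R_0$, and the sets $U_s\setminus R_s$ form an accumulator. At a step without an
entry, all runs in $R_s$ move into $R_{s+1}$. At an entry, a state of $R_s$ with $x\ge km$ runs sends at
least $\lfloor x/m\rfloor\ge x/(2m)$ of them into $R_{s+1}$. There are at most $K$ entries, so at least
$km$ runs reach $R_t=\{q\}$.

Every transition in $T_t$ is therefore taken by at least $k$ runs. Attach distinct runs to the $k$
tokens. If a token does not jump, send its run along the same transition; the splitting leaves room for
this. If it jumps, attach it to a run at its new state that no other token holds. All these choices are
made on line. On a word of $L(A)$, the winning token eventually keeps one run, and that run is
accepting. So $A$ is explorable.
\end{IEEEproof}

\section{Conclusion}
We have read a maxmin fuzzy automaton as a possibility distribution over deterministic finite plants
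of arbitrary size. This reading gives the usual fuzzy language, but it permits long-run guarantees that
no finite-state supervisor can give. When all events are observable, the best guarantee for an
$\omega$-regular specification is computable, and a finite rule together with a queue of hypotheses
achieves it. With one unobservable event, it cannot be computed.

The exact complexity remains open between EXPTIME and NEXPTIME. We have also not treated graded
enabling of events, or branching requirements such as nonblocking. Finally, the guarantee obtained here
concerns the limit of a run. For applications it would be useful to bound the length of the transient
in terms of the size of the actual plant.

\end{document}
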